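# Generalization from Incentive Compatibility: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Conitzer showed that empirical risk minimization over incentive-compatible classifiers learns from $O((d+\log(1/\delta))/\varepsilon^2)$ samples whatever the hypothesis class, where $d$ depends only on how data points can misreport. They also showed that this is optimal for the class of all classifiers. Their proof invokes the sharp form of the fundamental theorem of PAC learning, which rests on packing bounds and chaining. We give a short proof of both bounds from first principles. For the upper bound, the sample splits into at most $d$ chains, and each chain costs a factor of two in the failure probability. For the lower bound, two applications of Cauchy–Schwarz to one pair of experiments give both terms.

## 1. Introduction

A firm is hiring in $d$ trades and wants to learn from its records whom to accept. Applicants can leave years of experience off their résumés, but cannot invent experience or change trades. A rule that gives nobody a reason to hide anything must consist of one threshold per trade. Fitting such a rule amounts to $d$ one-dimensional problems, and in each of them the noise accumulates like a random walk as the threshold moves.

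Now suppose that applicants hold overlapping sets of certificates and may withhold any of them. There are no longer any evident trades or thresholds. Zhang & Conitzer (2021) showed that learning remains possible for an arbitrary system of misreports. The number of trades is replaced by the largest number of applicant types none of which can reach another through a sequence of misreports. Our starting point is that, on any finite sample, the general problem is no harder than the firm's original one.

**Our results.** We reprove the result that Zhang and Conitzer single out as their most remarkable, the hypothesis-class-independent sample complexity bound (their Theorem 4). Theorems 1 and 2 below are its upper and lower halves, with explicit constants, for arbitrary feature spaces and reporting structures. Their extension to transitive reporting (their Theorem 5) follows at once. We do not reprove their class-dependent bounds, which are the classical VC theorem applied to a modified class.

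The upper bound has three steps: partition the sample into chains, bound the maximum of a random walk by a one-line recursion, and symmetrize. It uses no Sauer lemma, packing or covering numbers, chaining over scales, or bounded-differences inequality. The lower bound uses no information theory or binomial anti-concentration. We prove every step, including Dilworth's theorem, and assume only the inequalities of Jensen, Markov and Cauchy–Schwarz.

**Related work.** The original proof shows that the incentive-compatible classifiers have VC dimension $d$ and then cites the fundamental theorem. Other work on strategic classification also goes through VC dimension (Sundaram et al., 2021; Cohen et al., 2024). The difficulty in the cited upper bound is avoiding an extra factor of $\log(1/\varepsilon)$. This is done by bounding packing numbers at every scale and chaining across the scales (Dudley, 1978; Talagrand, 1994; Haussler, 1995). The most elementary treatment we know, by Csikós & Mustafa (2020), keeps both steps. The simplest lower bound proof we know is that of Arunachalam & de Wolf (2018), which uses mutual information for the term $d/\varepsilon^2$ and a separate argument for the term $\log(1/\delta)/\varepsilon^2$.

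Our tools are classical, and the contribution is to combine them into a direct proof of the sharp bound. The chain partition theorem of Dilworth (1950) has been used for active monotone classification (Tao, 2025) and private isotonic regression (Ghazi et al., 2022). The proof we include is Tverberg's (1967) version of an argument of Perles (1963). The random walk recursion is due to Lindley (1952), and the estimate we draw from it also follows from the reflection principle. Symmetrization goes back to Vapnik & Chervonenkis (1971), and pairing it with a random walk estimate is a familiar way to handle a single threshold. The lower bound uses the standard hard distributions (Anthony & Bartlett, 1999) and the $\chi^2$ change of measure of Chapman & Robbins (1951).

## 2. Preliminaries

We first recall the model of Zhang & Conitzer (2021), and then the one fact about partial orders that we need.

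### 2.1. Learning with Strategic Reports

Let $\mathcal X$ be a feature space, $\mathcal D$ a distribution on $\mathcal X\times\{0,1\}$, and $S=((x_i,y_i))_{i\in[m]}\sim\mathcal D^m$ a sample. A classifier $f:\mathcal X\to\{0,1\}$ has population and empirical losses

$$\ell_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y],\qquad \ell_S(f)=\frac1m\sum_{i=1}^m|f(x_i)-y_i|.$$

A *reporting structure* is a reflexive relation $\to$ on $\mathcal X$, where $x\to x'$ means that a point with feature $x$ can report $x'$. Points prefer label 1, so deploying $f$ produces the *effective classifier* $\widehat f(x)=\max_{x':x\to x'}f(x')$. The *strategic loss* is $\widehat\ell_{\mathcal D}(f)=\ell_{\mathcal D}(\widehat f)$. The loss of a class is the infimum of the losses of its members.

**Definition 1 (Incentive Compatibility).** A classifier $f$ is *incentive compatible* (IC) if $x\to x'$ implies $f(x)\ge f(x')$, or equivalently if $\widehat f=f$. We write $\mathcal H^{\mathrm{IC}}$ for the IC members of a class $\mathcal H$, and $\mathcal H_0$ for the class of all classifiers.

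**Definition 2 (Intrinsic VC Dimension).** Write $x\Rightarrow x'$ if $x$ reaches $x'$ in zero or more steps of $\to$. A set of features is *independent* if none of them reaches another. The *intrinsic VC dimension* $d=d_{\mathrm{VC}}(\mathcal X,\to)$ is the largest size of an independent set.

We take $1\le d<\infty$. If independent sets can be arbitrarily large, the upper bound is vacuous and our lower bound holds for every finite $d$. As is customary in VC theory, the classifiers and suprema we integrate are assumed measurable.

### 2.2. Chains and Antichains

In a partial order, a *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable elements.

**Lemma 1 (Dilworth).** *A finite partial order with no antichain of more than $d$ elements can be partitioned into at most $d$ chains.*

Appendix A contains complete proofs of this and every later statement.

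## 3. Generalization from a Chain Partition

We begin with an example that locates the difficulty, and then show how chains remove it.

### 3.1. How Counting Fails

In the hiring example, suppose each trade contributes $m/d$ sample points with distinct levels of experience. The IC classifiers label this sample in $(m/d+1)^d$ ways. A union bound over the labelings pays $d\log(m/d+1)$ where we want $d$. The waste comes from treating nearby thresholds as unrelated, although their errors are partial sums of one sequence.

### 3.2. A Factor of Two per Chain

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sum of $k$ of them has exponential moment $(\cosh\lambda)^k\le e^{\lambda^2k/2}$. Maximizing over all its partial sums only doubles this bound, however large $k$ is.

**Lemma 2 (One Chain).** *Let $M_k=\max_{0\le j\le k}(\sigma_1+\dots+\sigma_j)$. For every $\lambda>0$,*

$$\mathbb E\,e^{\lambda M_k}\le 2e^{\lambda^2k/2}.$$

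Reachability orders the sample, and Lemma 1 splits it into at most $d$ chains. An IC classifier accepts an initial segment of each chain. Different chains carry independent signs, so the bounds multiply.

**Proposition 1 (All Chains).** *For any $x_1,\dots,x_m\in\mathcal X$, repetitions allowed, and any $\lambda>0$,*

$$\mathbb E\exp\Big(\lambda\max_{f\in\mathcal H_0^{\mathrm{IC}}}\sum_{i=1}^m\sigma_if(x_i)\Big)\le2^de^{\lambda^2m/2}.$$

This is the estimate that a union bound would give for a class with only $2^d$ members. Symmetrization turns it into the upper bound.

**Theorem 1 (Hypothesis-Class-Independent Upper Bound).** *Fix any $\mathcal X$, $\to$, $\mathcal D$ and $\mathcal H$, and let $\varepsilon>0$. With probability at least $1-2^de^{-m\varepsilon^2/32}$, every $f\in\operatorname{argmin}_{g\in\mathcal H^{\mathrm{IC}}}\ell_S(g)$ satisfies*

$$\widehat\ell_{\mathcal D}(f)\le\widehat\ell_{\mathcal D}(\mathcal H^{\mathrm{IC}})+\varepsilon.$$

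*In particular, the failure probability is at most $\delta$ whenever $m\ge32(d+\ln(1/\delta))/\varepsilon^2$.*

## 4. Optimality and Transitive Reporting

It remains to show that no learner does better when $\mathcal H=\mathcal H_0$. We then carry both bounds over to transitive reporting.

### 4.1. One Comparison for Both Terms

Hide a random labeling on an independent set, and compare two experiments. In the first, the observed labels are slightly biased toward the hidden ones. In the second, they are pure noise. A successful learner recovers three quarters of the hidden labels in the first experiment, except with probability $\delta$. In the second, it does so with probability at most $e^{-d/8}$. Each of these two small probabilities forces the experiments apart, and each supplies one term of the bound.

**Theorem 2 (Matching Lower Bound).** *Fix any $\mathcal X$ and $\to$, and let $0<\varepsilon\le1/8$ and $0<\delta<1/2$. Suppose a possibly randomized learner takes $m$ samples and, for every $\mathcal D$, outputs with probability at least $1-\delta$ a classifier $f$ with $\widehat\ell_{\mathcal D}(f)\le\widehat\ell_{\mathcal D}(\mathcal H_0^{\mathrm{IC}})+\varepsilon$. Then, whether or not its outputs are IC,*

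$$m\ge\frac{(1-2\delta)^2}{768}\cdot\frac{d+\ln(1/\delta)}{\varepsilon^2}.$$

For $\delta$ bounded away from $1/2$, this is $\Omega((d+\log(1/\delta))/\varepsilon^2)$. Some such restriction is implicit in the original asymptotic statement, since with one feature and $\delta=1/2$ a coin toss succeeds without any samples.

### 4.2. Transitive Reporting

As Zhang and Conitzer observed, every effective classifier is IC when $\to$ is transitive. The learner then need not impose incentive compatibility.

**Corollary 1 (Transitive Reporting).** *Let $\to$ be transitive. If $m\ge32(d+\ln(1/\delta))/\varepsilon^2$, then with probability at least $1-\delta$, every $f\in\operatorname{argmin}_{g\in\mathcal H}\ell_S(\widehat g)$ satisfies $\widehat\ell_{\mathcal D}(f)\le\widehat\ell_{\mathcal D}(\mathcal H)+\varepsilon$. Moreover, Theorem 2 holds with $\mathcal H_0$ in place of $\mathcal H_0^{\mathrm{IC}}$.*

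## Broader Impact

This paper introduces no new learning procedure. It makes an existing guarantee easier to check and to teach. That guarantee concerns accuracy, and does not say whether a selection rule is fair or desirable.

## A. Omitted Proofs

*Proof of Lemma 1 (Perles, Tverberg).* We induct on the size of the order $V$, the empty case being trivial. Let $C$ be a maximal chain. If $V\setminus C$ has no antichain of size $d$, partition it into at most $d-1$ chains and add $C$.

Otherwise, take an antichain $A\subseteq V\setminus C$ of size $d$. Let $V^-$ consist of the elements at or below some member of $A$, and $V^+$ of those at or above some member. Their union is $V$ because $A$ cannot be enlarged, and their intersection is $A$ because $A$ is an antichain. By maximality of $C$, its top element is not in $V^-$ and its bottom element is not in $V^+$. So, by induction, each of $V^-$ and $V^+$ splits into $d$ chains, one through each $a\in A$. Since $a$ is maximal in $V^-$ and minimal in $V^+$, the two chains through $a$ join into one. □

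*Proof of Lemma 2.* For $k\ge1$ we have $M_k=\max\{0,\sigma_1+M'\}$, where $M'$ is the corresponding maximum for $\sigma_2,\dots,\sigma_k$. It is independent of $\sigma_1$ and distributed as $M_{k-1}$. Since $\cosh$ is smallest at zero,

$$\mathbb E\cosh(\lambda M_k)\le\mathbb E\cosh(\lambda\sigma_1+\lambda M')=\cosh\lambda\cdot\mathbb E\cosh(\lambda M_{k-1}).$$

As $M_0=0$, it follows that $\mathbb E\,e^{\lambda M_k}\le2\,\mathbb E\cosh(\lambda M_k)\le2(\cosh\lambda)^k\le2e^{\lambda^2k/2}$. □

*Proof of Proposition 1.* Order the indices by reachability, breaking ties by index. That is, put $i\prec j$ if $x_i\Rightarrow x_j$ and either $x_j\not\Rightarrow x_i$ or $i<j$. This is a strict partial order on $[m]$. The features indexed by an antichain are distinct and independent, so Lemma 1 partitions $[m]$ into chains $C_1,\dots,C_r$ with $r\le d$.

If $f$ is IC, then $i\prec j$ implies $f(x_i)\ge f(x_j)$, so $f$ accepts an initial segment of each chain. Hence

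$$\sum_i\sigma_if(x_i)\le M^{(1)}+\dots+M^{(r)},$$

where $M^{(c)}$ is the largest sum of signs over a possibly empty initial segment of $C_c$. These variables are independent because the chains are disjoint. By Lemma 2, the expectation in the statement is at most $\prod_{c=1}^r2e^{\lambda^2|C_c|/2}\le2^de^{\lambda^2m/2}$. □

*Proof of Theorem 1.* All suprema below are over $\mathcal H^{\mathrm{IC}}$, which we may assume nonempty. Strategic and ordinary losses agree on this class. Let

$$Z=m\sup_{f,g}\big[\ell_{\mathcal D}(f)-\ell_{\mathcal D}(g)-\ell_S(f)+\ell_S(g)\big].$$

Every empirical minimizer $f$ has $\ell_{\mathcal D}(f)-\ell_{\mathcal D}(\mathcal H^{\mathrm{IC}})\le Z/m$, so it suffices to bound $\Pr[Z>m\varepsilon]$.

The loss of $f$ at $z=(x,y)$ is $y+h_f(z)$, where $h_f(z)=(1-2y)f(x)$. The term $y$ cancels between $f$ and $g$. Write $z_i=(x_i,y_i)$, draw an independent copy $(z_i')_i$ of $S$, and set

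$$T_\sigma(f)=\sum_i\sigma_i\big(h_f(z_i')-h_f(z_i)\big).$$

With all signs equal to one, $Z=\sup_{f,g}\mathbb E[T_{\mathbf 1}(f)-T_{\mathbf 1}(g)\mid S]$. Swapping $z_i$ and $z_i'$ wherever $\sigma_i=-1$ preserves the joint law of the samples, so the processes $T_{\mathbf 1}$ and $T_\sigma$ have the same law. For $\lambda>0$, Jensen's inequality therefore gives

$$\mathbb E\,e^{\lambda Z}\le\mathbb E\exp\Big(\lambda\sup_{f,g}\big[T_\sigma(f)-T_\sigma(g)\big]\Big)\le\mathbb E\,e^{\lambda(R_1+R_2+R_3+R_4)}\le\frac14\sum_{j=1}^4\mathbb E\,e^{4\lambda R_j},$$

where $R_1,\dots,R_4$ are the four quantities $\sup_f\pm\sum_i\sigma_ih_f(z_i)$ and $\sup_f\pm\sum_i\sigma_ih_f(z_i')$.

Given the samples, $(\sigma_i(1-2y_i))_i$ is a vector of independent uniform signs. So is its negative, and likewise with $y_i'$ in place of $y_i$. Proposition 1 thus gives $\mathbb E\,e^{4\lambda R_j}\le2^de^{8\lambda^2m}$ for each $j$. By Markov's inequality with $\lambda=\varepsilon/16$,

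$$\Pr[Z>m\varepsilon]\le2^de^{8\lambda^2m-\lambda m\varepsilon}=2^de^{-m\varepsilon^2/32}.\qquad\square$$

*Proof of Theorem 2.* Let $A$ be an independent set of size $d$, and put $\gamma=4\varepsilon\le1/2$. For $\theta\in\{0,1\}^A$, let $\mathcal D_\theta$ draw $x$ uniformly from $A$ and give it label $\theta(x)$ with probability $(1+\gamma)/2$. If $\widehat f$ disagrees with $\theta$ at $N$ points of $A$, then

$$\widehat\ell_{\mathcal D_\theta}(f)=\frac{1-\gamma}2+\frac{\gamma N}d.$$

The classifier that accepts exactly the features reaching some $a\in A$ with $\theta(a)=1$ is IC, and it has $N=0$ because $A$ is independent. So whenever the learner succeeds, the event $W=\{N\le d/4\}$ holds for its output.

In experiment $P$, draw $\theta$ uniformly and run the learner on $S\sim\mathcal D_\theta^m$. Experiment $Q$ is the same, except that the labels are independent fair bits. By assumption, $P(W^c)\le\delta$. Under $Q$, the output is independent of $\theta$, so $d-2N$ is a sum of $d$ independent uniform signs. Symmetry gives $Q(W)\le1/2$, and Markov's inequality applied to $e^{(d-2N)/2}$ gives

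$$Q(W)\le e^{-d/4}\cosh(1/2)^d\le e^{-d/8}.$$

The likelihood ratio is $L=dP/dQ=\prod_i(1+\gamma s_i)$, where $s_i=1$ if $y_i=\theta(x_i)$ and $s_i=-1$ otherwise. Under $Q$, the $s_i$ are independent uniform signs. With $B=(1-\gamma^2)^{-m}$, we get

$$\mathbb E_Q(L-1)^2=(1+\gamma^2)^m-1\le B-1,\qquad\mathbb E_P(L^{-1}-1)^2=\mathbb E_QL^{-1}-1=B-1.$$

Now write the gap between the experiments in two ways:

$$\tfrac12-\delta\le P(W)-Q(W)=\mathbb E_Q\big[(L-1)\mathbf 1_W\big]=\mathbb E_P\big[(L^{-1}-1)\mathbf 1_{W^c}\big].$$

Put $\alpha=(1/2-\delta)^2$ and $t=\max\{d/8,\ln(1/\delta)\}$. Applying Cauchy–Schwarz to each expression yields

$$\alpha\le(B-1)\min\{Q(W),P(W^c)\}\le(B-1)e^{-t}.$$

Hence $B\ge1+\alpha e^t\ge e^{\alpha t}$, the last step by convexity of the exponential. Since $9t\ge d+\ln(1/\delta)$,

$$\frac\alpha9\big(d+\ln(1/\delta)\big)\le\ln B\le\frac{m\gamma^2}{1-\gamma^2}\le\frac{64}3m\varepsilon^2,$$

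which rearranges to the claim. □

*Proof of Corollary 1.* If $x\to x'$, then by transitivity $x$ can make every report that $x'$ can, so $\widehat f(x)\ge\widehat f(x')$. Thus $\{\widehat f:f\in\mathcal H\}$ consists of IC classifiers, and Theorem 1 applied to this class gives the upper bound. For $\mathcal H=\mathcal H_0$, this class is exactly $\mathcal H_0^{\mathrm{IC}}$. Hence $\widehat\ell_{\mathcal D}(\mathcal H_0)=\widehat\ell_{\mathcal D}(\mathcal H_0^{\mathrm{IC}})$, and Theorem 2 gives the lower bound. □
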